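\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\op}{\mathrm{op}}

\title{An elementary error bound for random-projection ensemble dimension reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error bound of Zhou and Cannings for random-projection ensemble dimension reduction. Their argument combines a Davis--Kahan theorem with the matrix Hoeffding inequality. We show that two basic facts suffice in their place: $k$ homogeneous linear equations in $k+1$ unknowns have a nonzero solution, and averaging $L$ independent copies of a random variable divides its variance by $L$. The resulting bound is also stronger, since a factor $(2\pi)^{1/2}p$, where $p$ is the ambient dimension, is replaced by the projection dimension $d \leq p$. Our proof covers every projection distribution that the algorithm allows, whereas the original one treats the projections as having orthonormal columns.
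\end{abstract}

\noindent \textbf{Keywords:} Central mean subspace, random projection, second moment, sin-theta distance, sufficient dimension reduction.

\section{Introduction}
\label{sec:intro}

A regression function of $p$ covariates is hard to estimate when $p$ is large, unless it has some additional structure. One useful assumption is that it depends on the covariates only through $d_0$ linear combinations, given by the orthonormal columns of a matrix $A_0 \in \mathbb{R}^{p \times d_0}$. The task is then to recover the column space $\mathcal{S}(A_0)$.

\citet{ZC24} approach this task with random projections. They draw $L$ groups of $d$-dimensional projections, keep the one that predicts best in each group, and average the outer products of those kept. Their estimate $\hat{A}_0^L$ consists of the $d_0$ leading eigenvectors of this average. With $\Pi^\infty$ denoting the expectation of the average and $d_{\mathrm{F}}$ the sin-theta distance, their Theorem~1 states that
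\begin{equation}
\label{eq:ZC}
\mathbb{E}\, d_{\mathrm{F}}\bigl(\mathcal{S}(\hat{A}_0^{L}), \mathcal{S}(A_0)\bigr) \leq 2d_0^{1/2}\|\Pi^{\infty} - A_0A_0^T\|_{\op} + \frac{2d_0^{1/2} (2\pi)^{1/2}p}{L^{1/2}}.
\end{equation}
Their proof first invokes the variant of the Davis--Kahan theorem due to \citet{YWS15}. It then bounds the squares of the centred summands in the semidefinite order, applies the matrix Hoeffding inequality of \citet{Tropp12}, which is derived there from Lieb's concavity theorem, and integrates the resulting tail bound. This is the only earlier proof of~\eqref{eq:ZC} that we know of.\footnote{A conference version has since appeared \citep{ZC26}. We have not examined its proofs, and our comments refer throughout to the arXiv text of October 2024.}

In this paper, we prove~\eqref{eq:ZC} without quoting any perturbation or concentration theorem. There are two steps. First, the span of the $d_0+1$ leading eigenvectors contains a unit vector orthogonal to $\mathcal{S}(A_0)$, and applying the average to this one vector bounds all of the discarded eigenvalues. Second, we measure the fluctuation of the average in the Frobenius norm, where its mean square is a sum of scalar variances. This costs no factor of $p$, because each summand is built from only $d$ unit vectors. The complete argument consists of five displayed lines, and gives~\eqref{eq:ZC} with $d$ in place of $(2\pi)^{1/2}p$ (see Theorem~\ref{thm:main}).

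The subspace that we seek was introduced by \citet{CL02}, and classical approaches to sufficient dimension reduction include \emph{sliced inverse regression} \citep{Li91} and \emph{minimum average variance estimation} \citep{XTLZ02}. Selecting random projections within groups and then aggregating them was proposed for classification by \citet{CS17}, and later used for sparse principal component analysis \citep{GWS20}.

Both of our steps use known ideas; our contribution is to show that, in their most basic form, they already give~\eqref{eq:ZC} and more. Perturbation bounds for eigenspaces are classical \citep{DK70}, and the inequality in our Lemma~\ref{lem:count} is a special case of \citet[Theorem~2]{YWS15}; see also \citet{VL13} for a variational approach. We reach it by projecting onto the discarded eigenvectors, as in \citet{ZX18} and \citet[Theorems~2 and~5]{LHZ21}. The latter paper treats all Schatten norms by duality and the Eckart--Young--Mirsky theorem, while here we need only the dimension count familiar from proofs of Weyl's inequalities \citep[Chapter~4]{HJ12}. Frobenius second moments of averaged outer products are a standard tool in randomised linear algebra \citep{DKM06a,DKM06b}. The closest statistical analysis is that of \citet{FWWZ19}, who study averaged orthogonal projectors in distributed principal component analysis, using the Davis--Kahan theorem and a concentration inequality in the Frobenius norm.

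Section~\ref{sec:setting} fixes notation and recalls the algorithm. We state our result in Section~\ref{sec:theory}, where we also explain the role of orthonormality, and Section~\ref{sec:discussion} records some further consequences. The proof is in the Appendix (Section~\ref{sec:proofs}).

\section{Statistical setting and methodology}
\label{sec:setting}

We keep the notation of \citet{ZC24}. Write $[n] := \{1,\ldots,n\}$, and let $\|\cdot\|$, $\|\cdot\|_{\op}$ and $\|\cdot\|_F$ be the Euclidean, operator and Frobenius norms. The sets of matrices with orthonormal columns and with unit columns are, respectively,
\begin{align*}
\mathcal{A}_{p \times d} &:= \{A \in \mathbb{R}^{p \times d} : A^TA = I_{d \times d}\}, \\
\mathcal{Q}_{p \times d} &:= \{A \in \mathbb{R}^{p \times d} : \mathrm{diag}(A^TA) = (1,\ldots,1)^T\}.
\end{align*}

For a covariate-response pair $(X,Y)$ in $\mathbb{R}^p \times \mathbb{R}$, suppose that $\mathbb{E}(Y \mid X = x) = g_0(A_0^Tx)$ for a function $g_0$ and a matrix $A_0 \in \mathcal{A}_{p \times d_0}$, with $d_0 \in [p]$ as small as possible. The column space $\mathcal{S}(A_0)$, assumed unique, is the \emph{central mean subspace}. For $\hat{A}, A \in \mathcal{A}_{p \times k}$, the \emph{sin-theta distance} between their column spaces is defined by
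\begin{equation}
\label{eq:dist}
d_{\mathrm{F}}^2\bigl(\mathcal{S}(\hat{A}), \mathcal{S}(A)\bigr) := \frac{1}{2}\|\hat{A}\hat{A}^T - AA^T\|_F^2.
\end{equation}

\subsection{The ensemble algorithm}

The procedure of Zhou and Cannings is recalled in Algorithm~\ref{alg:RPE}. Its base regression method $\hat{g}$ may be any measurable rule that produces a prediction from a test point in $\mathbb{R}^d$ and $n_1$ training pairs in $\mathbb{R}^d \times \mathbb{R}$. All random draws are independent.

\begin{algorithm}[!ht]
\caption{The estimator of \citet{ZC24}}
\label{alg:RPE}

\textbf{Input}: Data $(x_i,y_i)_{i \in [n]}$, a dimension $d \in [p]$, a distribution $Q$ on $\mathcal{Q}_{p \times d}$, integers $L, M \geq 1$ and $n_1 \in [n-1]$, and a base method $\hat{g}$.

\For{$\ell \in [L]$}{
Draw $\mathbf{P}_{\ell,1},\ldots,\mathbf{P}_{\ell,M}$ from $Q$, and a uniformly random subset $\mathcal{N}_\ell \subseteq [n]$ of size $n_1$.

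For each $m \in [M]$, train $\hat{g}$ on $(\mathbf{P}_{\ell,m}^Tx_i,y_i)_{i \in \mathcal{N}_\ell}$, and let $\hat{R}_{\ell,m}$ be its total squared prediction error on $(\mathbf{P}_{\ell,m}^Tx_i,y_i)_{i \notin \mathcal{N}_\ell}$.

Set $\mathbf{P}_{\ell,*} := \mathbf{P}_{\ell,m}$ for the smallest $m$ that minimises $\hat{R}_{\ell,m}$.
}

Set $\hat{\Pi} := \frac{1}{L}\sum_{\ell=1}^L \mathbf{P}_{\ell,*}\mathbf{P}_{\ell,*}^T$.

\textbf{Output}: Orthonormal vectors $U_1,\ldots,U_p$ and values $D_1 \geq \cdots \geq D_p \geq 0$ such that $\hat{\Pi} = \sum_{j=1}^p D_jU_jU_j^T$.
\end{algorithm}

Since $\hat{\Pi}$ is positive semidefinite, the output is both a spectral and a singular value decomposition. Where it is not unique, any measurable choice may be made.

\section{Theoretical considerations}
\label{sec:theory}

\subsection{Choice of \texorpdfstring{$L$}{L} and \texorpdfstring{$d$}{d}}

As in \citet{ZC24}, the data are held fixed, so that expectations refer to the projections and the sample splits. Put $\hat{A}_0^L := (U_1,\ldots,U_{d_0})$ and $\Pi^\infty := \mathbb{E}(\mathbf{P}_{1,*}\mathbf{P}_{1,*}^T)$.

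\begin{theorem}
\label{thm:main}
For every $A_0 \in \mathcal{A}_{p \times d_0}$ and every choice of inputs to Algorithm~\ref{alg:RPE},
\[
\mathbb{E}\, d_{\mathrm{F}}\bigl(\mathcal{S}(\hat{A}_0^{L}), \mathcal{S}(A_0)\bigr) \leq 2d_0^{1/2}\|\Pi^{\infty} - A_0A_0^T\|_{\op} + \frac{2d_0^{1/2}\, d}{L^{1/2}}.
\]
In particular, since $d \leq p$, inequality~\eqref{eq:ZC} holds.
\end{theorem}

We prove this in Section~\ref{sec:proofs}. For fixed $d_0$, the second term falls below a given tolerance once $L$ is of order $d^2$. With the default $d = \lceil p^{1/2} \rceil$ suggested by Zhou and Cannings, this is of order $p$, whereas~\eqref{eq:ZC} asks for $L$ of order $p^2$.

The first term is the same as in~\eqref{eq:ZC}, and its constant $2$ cannot be lowered. To see this, we adapt an example of \citet{YWS15}. Let $p = 2$, $d = d_0 = M = 1$ and $A_0 = e_1$, where $e_j$ is the $j$th standard basis vector. For $\gamma \in (0,1/2)$, let $Q$ give mass $1/2 - \gamma$ to $e_1$ and $1/2 + \gamma$ to $e_2$. Then $\|\Pi^\infty - A_0A_0^T\|_{\op} = 1/2 + \gamma$, while the expected distance tends to $1$ as $L \to \infty$, by the law of large numbers.

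\subsection{Choice of projection distribution}
\label{sec:Q}

Algorithm~\ref{alg:RPE} requires only that each projection has unit columns. The proof in \citet{ZC24} uses the stronger property $\mathbf{P}_{\ell,*}^T\mathbf{P}_{\ell,*} = I_{d \times d}$ to obtain
\begin{equation}
\label{eq:tail}
\mathbb{P}\bigl(\|\hat{\Pi} - \Pi^\infty\|_{\op} \geq t\bigr) \leq p\, e^{-t^2L/8}.
\end{equation}
When $d \geq 2$, that property fails almost surely for their recommended projections, whose columns are normalised Gaussian or Cauchy vectors. Moreover, \eqref{eq:tail} is not valid for all $Q$. Take $p = d = 10$ and $L = M = 1$, and let $Q$ give mass $1/2$ to each of the matrices $(e_1,\ldots,e_1)$ and $(e_2,\ldots,e_2)$. Then $\hat{\Pi} - \Pi^\infty = \pm 5(e_1e_1^T - e_2e_2^T)$, so at $t = 5$ the left side of~\eqref{eq:tail} is $1$ and the right side is $10e^{-25/8} < 1/2$.

Theorem~\ref{thm:main} shows that their conclusion~\eqref{eq:ZC} is nevertheless true for every $Q$. If the projections do have orthonormal columns, then $\|\mathbf{P}_{\ell,*}\mathbf{P}_{\ell,*}^T\|_F^2 = d$, and using this in~\eqref{eq:variance} below improves the factor $d$ in Theorem~\ref{thm:main} to $d^{1/2}$.

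\section{Discussion and extensions}
\label{sec:discussion}

We have derived the guarantee of Zhou and Cannings from a dimension count and a variance calculation. The argument does not give exponential tail bounds, and we do not claim that its dependence on $d$ is optimal; matrix concentration remains useful for those questions.

Two extensions require no further work. First, taking $L^2$ norms in~\eqref{eq:final} below shows that the bound in Theorem~\ref{thm:main} also holds for the root mean squared distance. Second, the identically distributed groups need only be pairwise independent, since this is enough for the variances in~\eqref{eq:variance} to add.

Finally, as in the original result, the quality of the selection step enters only through $\|\Pi^\infty - A_0A_0^T\|_{\op}$. It would be interesting to bound this quantity in terms of $n$, $M$, $Q$ and the base method, which we have not attempted here.

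\begin{thebibliography}{99}

\bibitem[Cannings and Samworth(2017)]{CS17}
Cannings, T.~I. and Samworth, R.~J. (2017). Random-projection ensemble classification. \emph{J. R. Stat. Soc. Ser. B}, 79:959--1035.

\bibitem[Cook and Li(2002)]{CL02}
Cook, R.~D. and Li, B. (2002). Dimension reduction for conditional mean in regression. \emph{Ann. Statist.}, 30:455--474.

\bibitem[Davis and Kahan(1970)]{DK70}
Davis, C. and Kahan, W.~M. (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 7:1--46.

\bibitem[Drineas et~al.(2006a)]{DKM06a}
Drineas, P., Kannan, R., and Mahoney, M.~W. (2006a). Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. \emph{SIAM J. Comput.}, 36:132--157.

\bibitem[Drineas et~al.(2006b)]{DKM06b}
Drineas, P., Kannan, R., and Mahoney, M.~W. (2006b). Fast Monte Carlo algorithms for matrices II: Computing a low-rank approximation to a matrix. \emph{SIAM J. Comput.}, 36:158--183.

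\bibitem[Fan et~al.(2019)]{FWWZ19}
Fan, J., Wang, D., Wang, K., and Zhu, Z. (2019). Distributed estimation of principal eigenspaces. \emph{Ann. Statist.}, 47:3009--3031.

\bibitem[Gataric et~al.(2020)]{GWS20}
Gataric, M., Wang, T., and Samworth, R.~J. (2020). Sparse principal component analysis via axis-aligned random projections. \emph{J. R. Stat. Soc. Ser. B}, 82:329--359.

\bibitem[Horn and Johnson(2012)]{HJ12}
Horn, R.~A. and Johnson, C.~R. (2012). \emph{Matrix Analysis}. Cambridge University Press, 2nd edition.

\bibitem[Li(1991)]{Li91}
Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.}, 86:316--327.

\bibitem[Luo et~al.(2021)]{LHZ21}
Luo, Y., Han, R., and Zhang, A.~R. (2021). A Schatten-$q$ low-rank matrix perturbation analysis via perturbation projection error bound. \emph{Linear Algebra Appl.}, 630:225--240.

\bibitem[Tropp(2012)]{Tropp12}
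Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434.

\bibitem[Vu and Lei(2013)]{VL13}
Vu, V.~Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. \emph{Ann. Statist.}, 41:2905--2947.

\bibitem[Xia et~al.(2002)]{XTLZ02}
Xia, Y., Tong, H., Li, W.~K., and Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. \emph{J. R. Stat. Soc. Ser. B}, 64:363--410.

\bibitem[Yu et~al.(2015)]{YWS15}
Yu, Y., Wang, T., and Samworth, R.~J. (2015). A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika}, 102:315--323.

\bibitem[Zhang and Xia(2018)]{ZX18}
Zhang, A. and Xia, D. (2018). Tensor SVD: Statistical and computational limits. \emph{IEEE Trans. Inform. Theory}, 64:7311--7338.

\bibitem[Zhou and Cannings(2024)]{ZC24}
Zhou, W. and Cannings, T.~I. (2024). Random-projection ensemble dimension reduction. arXiv:2410.04922.

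\bibitem[Zhou and Cannings(2026)]{ZC26}
Zhou, W. and Cannings, T.~I. (2026). Random-projection ensemble dimension reduction. In \emph{International Conference on Learning Representations}.

\end{thebibliography}

\appendix

\section{Technical results and proofs}
\label{sec:proofs}

We begin with the deterministic step.

\begin{lemma}
\label{lem:count}
Let $B = \sum_{j=1}^p D_jU_jU_j^T$, where $U_1,\ldots,U_p \in \mathbb{R}^p$ are orthonormal and $D_1 \geq \cdots \geq D_p \geq 0$. Let $1 \leq k < p$ and $\hat{A} := (U_1,\ldots,U_k)$. Then every $A \in \mathcal{A}_{p \times k}$ satisfies $d_{\mathrm{F}}\bigl(\mathcal{S}(\hat{A}), \mathcal{S}(A)\bigr) \leq 2k^{1/2}\|B - AA^T\|_{\op}$.
\end{lemma}

\begin{proof}
Put $\Delta := B - AA^T$ and $V := (U_{k+1},\ldots,U_p)$. Expanding the square in~\eqref{eq:dist}, and using $\|\hat{A}^TA\|_F^2 + \|V^TA\|_F^2 = \|A\|_F^2 = k$, gives
\[
d_{\mathrm{F}}^2\bigl(\mathcal{S}(\hat{A}), \mathcal{S}(A)\bigr) = k - \|\hat{A}^TA\|_F^2 = \|V^TA\|_F^2.
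\]
The $k$ linear equations $A^Tv = 0$ have a solution with $\|v\| = 1$ in the span of $U_1,\ldots,U_{k+1}$. The eigenvalues of $B$ on this span are at least $D_{k+1}$, so
\[
\|V^TB\|_{\op} = D_{k+1} \leq \|Bv\| = \|\Delta v\| \leq \|\Delta\|_{\op}.
\]
Since $A = AA^TA = (B - \Delta)A$, we conclude that
\[
\|V^TA\|_F \leq \bigl(\|V^TB\|_{\op} + \|V^T\Delta\|_{\op}\bigr)\|A\|_F \leq 2k^{1/2}\|\Delta\|_{\op}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $d_0 = p$ the distance is zero, so suppose that $d_0 < p$. The matrices $\Pi_\ell := \mathbf{P}_{\ell,*}\mathbf{P}_{\ell,*}^T$ are independent and identically distributed with mean $\Pi^\infty$, because each is the same function of its own group of projections and its own sample split. Each is the sum of the $d$ matrices $qq^T$, where $q$ runs over the columns of $\mathbf{P}_{\ell,*}$. As $\|qq^T\|_F = \|q\|^2 = 1$, we have $\|\Pi_\ell\|_F \leq d$. Adding up the variances of the entries of $\hat{\Pi}$ therefore gives
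\begin{equation}
\label{eq:variance}
\mathbb{E}\|\hat{\Pi} - \Pi^\infty\|_F^2 = \frac{1}{L}\sum_{i,j=1}^p \mathrm{Var}\bigl((\Pi_1)_{ij}\bigr) \leq \frac{\mathbb{E}\|\Pi_1\|_F^2}{L} \leq \frac{d^2}{L}.
\end{equation}
By Lemma~\ref{lem:count} with $B = \hat{\Pi}$ and $A = A_0$, the triangle inequality and $\|\cdot\|_{\op} \leq \|\cdot\|_F$,
\begin{equation}
\label{eq:final}
d_{\mathrm{F}}\bigl(\mathcal{S}(\hat{A}_0^{L}), \mathcal{S}(A_0)\bigr) \leq 2d_0^{1/2}\bigl(\|\Pi^\infty - A_0A_0^T\|_{\op} + \|\hat{\Pi} - \Pi^\infty\|_F\bigr).
\end{equation}
The last norm has expectation at most $d/L^{1/2}$, by~\eqref{eq:variance} and the Cauchy--Schwarz inequality, and the theorem follows.
\end{proof}

\end{document}
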